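# Near-Minimax Active Learning on General Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study which nodes of a weighted graph should be labelled so that the remaining binary labels can be predicted with few mistakes. For unweighted trees, an efficient rule is known to be optimal up to constants for every bound on the cutsize of the labels. General graphs were left open. We give a polynomial-time algorithm for all weighted graphs. Given a cutsize bound $K$, it requests at most $k$ labels and makes at most 66 times the minimax number of mistakes for $k$ labels and cutsize $O(K\log n)$. If $K$ is unknown, $O(k\log n)$ labels give such a guarantee for all $K$ at once. Neither logarithmic factor can be replaced by a constant. The factor in the number of labels is optimal regardless of computation, and a constant factor in the cutsize is impossible under the Small Set Expansion Hypothesis unless NP = RP.

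## 1 INTRODUCTION

In many learning problems, the data points are the nodes of a similarity graph and labels are costly. The learner chooses a few nodes, obtains their labels and predicts the rest. This can succeed when the labels have small *cutsize*, which is the total weight of the edges whose endpoints disagree.

Cesa-Bianchi et al. (2010) solved this problem on unweighted trees. For every cutsize bound $K$, their training set leads to at most 10 times the worst-case number of mistakes of any training set that is 8 times smaller. They posed the design of optimal and efficient algorithms for general graphs as an open problem.

Later work on general graphs has optimized a surrogate $\Psi$, introduced by Guillory and Bilmes (2009), which yields a mistake bound linear in $K$. The optimal value of $\Psi$ can be matched with logarithmically more labels (Guillory and Bilmes, 2011; Cohen-Addad et al., 2025). It can also be approximated within $\tilde O(\log^{1.5}n)$ without extra labels (John et al., 2026). Guillory and Bilmes (2011, Section 6) point out that guarantees of this type are weaker than the one for trees. Indeed, even an exact maximizer of $\Psi$ can make many mistakes where another training set makes none (see Section 2.2).

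Two further lines of work are related. Kleinberg (2000) gives worst-case size bounds for sets that meet every large side of a small cut. Afshani et al. (2007) and Dasarathy et al. (2015) use adaptive queries to recover all labels.

**Contribution.** We compare the number of mistakes directly with the minimax value on the given graph.

- For known $K$, a polynomial-time algorithm loses nothing in labels, a constant factor in mistakes and a factor $O(\log n)$ in cutsize (Theorem 1).
- For unknown $K$, it loses a further factor $O(\log n)$ in labels (Theorem 2). This is optimal, and the guarantee for trees already fails on unweighted graphs of treewidth two (Theorem 3).
- Under the complexity assumptions above, no efficient algorithm makes all three losses constant, even for known $K$ (Theorem 4).

The main step replaces the minimax objective by a flow problem with specially constructed demands.

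Several ingredients have precedents. Flows to the selected nodes are used by Andreev et al. (2009) and Cohen-Addad et al. (2025), and they certify the accuracy of total variation methods in Jung and Vesselinova (2019). Deleting nodes in a sorted order is used for source location by Arata et al. (2002). Lang and Rao (2004) improve a set by a minimum cut, and Bansal et al. (2014) build partitions from repeated unbalanced cuts. The list pruning in our hardness proof is a standard device (see, e.g., Beigel et al., 1995).

**Outline.** Section 2 defines the minimax benchmark. Section 3 presents the algorithm. Section 4 states and proves the upper and lower bounds.

**Notation.** The complement of a node set $S$ is $\overline S$. For a vector $d$ indexed by the nodes, $d(S):=\sum_{i\in S}d_i$. We say that $S$ *avoids* $L$ if $S\cap L=\emptyset$.

## 2 PROBLEM FORMULATION

We consider an undirected graph $\mathcal G=(\mathcal V,\mathcal E,\mathbf W)$ with $n$ nodes, at least one edge and positive rational edge weights.

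### 2.1 Cuts

Let $W(A,B)$ be the total weight between disjoint sets $A$ and $B$, and let $\Gamma(S):=W(S,\overline S)$. An edge that is cut by neither $A$ nor $B$ is not cut by any Boolean combination of them. Hence
$$\Gamma(A\cup B),\ \Gamma(A\setminus B),\ \Gamma(A\triangle B)\ \le\ \Gamma(A)+\Gamma(B).\tag{1}$$
For any real vector $z$, one minimum cut computation minimizes $\Gamma(S)+z(S)$, even if some nodes are forced into or out of $S$.

A *bisection* is a cut with two sides of equal cardinality. Räcke (2008) gives a polynomial-time $O(\log N)$-approximation for the minimum bisection of a graph with $N$ nodes and non-negative edge weights. We fix an integer $g=O(\log n)$, with $g\ge1$, that bounds this approximation ratio for all $N\le18n^3$.

### 2.2 Minimax Number of Mistakes

A labelling $y\in\{0,1\}^{\mathcal V}$ has cutsize $\Phi(y):=\Gamma(\{i:y_i=1\})$. A *learner* consists of a training set $L\subseteq\mathcal V$ and a possibly randomized rule that predicts $y$ from its restriction to $L$. The *mincut rule* of Blum and Chawla (2001) predicts a labelling of least cutsize among those that agree with $y$ on $L$.

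Let $\mathrm{err}(K)$ be the learner's largest expected number of mistakes over all $y$ with $\Phi(y)\le K$. Let $\mathrm{OPT}(k,K)$ be the least value of $\mathrm{err}(K)$ over all learners with $|L|\le k$. The optimal learner may depend on $K$ and need not be efficient.

**Definition 1.** A learner is *$(\alpha,\beta,\gamma)$-competitive at $(k,K)$* if
$$|L|\le\alpha k\qquad\text{and}\qquad \mathrm{err}(K)\le\beta\,\mathrm{OPT}(k,\gamma K).$$

The result for unweighted trees corresponds to the factors $(8,10,1)$, for all $K$ simultaneously.

We work with the quantities
$$\Upsilon(L,K):=\max\{|S|:S\subseteq\overline L,\ \Gamma(S)\le K\},\qquad \Upsilon^*(k,K):=\min_{|L|\le k}\Upsilon(L,K).$$
The argument for the next lemma is that of Guillory and Bilmes (2011).

**Lemma 1.** Every learner with training set $L$ has $\mathrm{err}(K)\ge\Upsilon(L,K)/2$. The mincut rule has $\mathrm{err}(K)\le\Upsilon(L,2K)$. Consequently,
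$$\Upsilon^*(k,K)/2\le\mathrm{OPT}(k,K)\le\Upsilon^*(k,2K).$$

*Proof.* Let $S$ attain $\Upsilon(L,K)$. The labellings $0$ and $\mathbf 1_S$ have cutsize at most $K$ and agree on $L$. The expected numbers of mistakes on the two therefore sum to at least $|S|$.

The set on which the mincut prediction $\hat y$ is wrong avoids $L$. By (1), its cut is at most $\Phi(y)+\Phi(\hat y)\le2K$. ∎

The lower bound also holds for deterministic adaptive queries, with $L$ the set queried when all answers are $0$. Our results therefore extend to such learners.

The surrogate used in earlier work is $\Psi(L):=\min_{\emptyset\ne S\subseteq\overline L}\Gamma(S)/|S|$. To see how it can mislead, take three clusters of sizes $s$, $4ws$ and $4ws$ with very heavy internal edges. Join them in a chain by edges of weights $1$ and $w\ge1$, and let $k=2$.

Labelling the two large clusters gives $\Psi=1/s$, while every other choice gives $\Psi\le1/(2s)$. So the maximizer of $\Psi$ has $\mathrm{err}(1)\ge s/2$. Yet labelling the first two clusters shows that $\mathrm{OPT}(2,K)=0$ for all $K<w/2$.

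## 3 THE SELECTION ALGORITHM

To achieve $\Upsilon(L,K)<s$, the training set must meet every set with at least $s$ nodes and cut at most $K$. We place demands on the nodes so that each such set carries more demand than can leave through its boundary. We then choose $L$ so that it can absorb almost all of the demand.

**Definition 2.** Given demands $d\in\mathbb R_+^{\mathcal V}$, a set $L$ is *$(\lambda,\Delta)$-absorbing* if
$$d(S)\le\lambda\Gamma(S)+\Delta\quad\text{for all }S\subseteq\overline L.$$

By the max-flow min-cut theorem, this means that all but $\Delta$ units of demand can be routed to $L$ under the edge capacities $\lambda\mathbf W$. The property can be tested in polynomial time.

Put $\kappa:=gK$. The algorithm uses a subroutine FIND$(t,d)$, which either fails or returns a set $S$ with
$$|S|=t,\qquad d(S)\le10\kappa,\qquad\Gamma(S)\le\kappa.\tag{2}$$
It must not fail if some set satisfying (2) has cut at most $K$. Lemma 4 implements FIND by approximate minimum bisection.

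---

**Algorithm 1:** SELECT$(K,s)$

**Input:** $\mathcal G$, a number $K>0$, an integer $s\ge1$

**Init:** $\kappa:=gK$, $d:=0$, $U:=\emptyset$

*Phase I (demands).* For $t=s,s+1,\dots,n$:

1. Let $\sigma$ be the largest of $s,2s,4s,\dots$ that is at most $t$. Put $\tau:=22\kappa/\sigma$.
2. While FIND$(t,d)$ returns a set $S$:
   - choose $P\subseteq S\setminus U$ minimizing $\Gamma(P)-\tau|P|$;
   - put $d_i:=\tau$ for all $i\in P$, and $U:=U\cup P$.

*Phase II (pruning).*

3. For each node $i$, compute $c_i:=\min_{T\ni i}\,\big(d(T)+\Gamma(T)\big)$.
4. Put $L_0:=\mathcal V$. Visit the nodes in non-decreasing order of $c_i$. Delete $i$ from $L_0$ whenever $L_0\setminus\{i\}$ is $(5,0)$-absorbing.
5. Order $L_0$ by non-decreasing $c_i$. Let $Y$ be the longest prefix with $c(Y)\le\kappa$.

**Output:** $L:=L_0\setminus Y$

---

We call the sets $P$ chosen in step 2 *pieces*. The number $c_i$ is the largest amount of demand that can be routed to node $i$ alone under the capacities $\mathbf W$.

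## 4 MINIMAX PROPERTIES OF LABEL SELECTION

### 4.1 Demands and Flows

The first lemma says that the demands identify the large sets with small cuts, up to the stated factors.

**Lemma 2.** Phase I creates at most $n$ pieces, and its final demands have the following properties.

(a) If $|S|\ge s$ and $\Gamma(S)\le K$, then $d(S)>10\kappa$.

(b) If $d(S)>\Gamma(S)+2\kappa/3$, then $S$ contains a set $S'$ with $|S'|\ge s/33$ and $\Gamma(S')\le134\kappa$.

The second lemma says that Phase II competes with every set that absorbs almost all of the demand, without using more nodes.

**Lemma 3.** For any demands $d\ge0$, the output $L$ of Phase II is $(5,5\kappa)$-absorbing. Moreover, $|L|\le|L^*|$ for every $(1,2\kappa/3)$-absorbing set $L^*$.

Both lemmas are proved in Section 4.3. They combine as follows.

**Corollary 1.** SELECT$(K,s)$ runs in polynomial time, and its output satisfies $\Upsilon(L,K)<s$. If $s>33\,\Upsilon^*(k,134gK)$, then also $|L|\le k$.

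*Proof.* By Lemma 2, there are at most $2n$ calls to FIND, and each takes polynomial time by Lemma 4. The remaining work consists of sorting and $O(n)$ minimum cuts.

Suppose that $S$ avoids $L$ and $\Gamma(S)\le K$. Lemma 3 gives $d(S)\le5K+5\kappa\le10\kappa$. Hence $|S|<s$ by Lemma 2(a).

Now let $|L^*|\le k$ and $\Upsilon(L^*,134\kappa)<s/33$. By Lemma 2(b), no set avoiding $L^*$ has $d(S)>\Gamma(S)+2\kappa/3$. So $L^*$ is $(1,2\kappa/3)$-absorbing, and Lemma 3 gives $|L|\le k$. ∎

### 4.2 Main Results

**Theorem 1.** Given $\mathcal G$, $k$ and $K>0$, one can compute in polynomial time a training set with $|L|\le k$ for which the mincut rule satisfies
$$\mathrm{err}(K)\le66\,\mathrm{OPT}(k,268gK).$$

**Theorem 2.** Given $\mathcal G$, $k$ and an integer $q\ge2$, one can compute in polynomial time a training set with $|L|\le k(1+\log_qn)$ for which the mincut rule satisfies
$$\mathrm{err}(K)\le66q\,\mathrm{OPT}(k,536gK)\quad\text{for all }K\ge0.$$

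The next result shows that the extra labels in Theorem 2 are necessary.

**Theorem 3.** Let $\beta,\gamma\ge1$, and let $k\ge2$ and $\ell\ge1$ be integers. There exist

(a) a weighted tree with $n\le kq^{\ell+1}$, where $q=\lceil8\beta\rceil$, and

(b) an unweighted graph of treewidth two with $n\le kq^{3\ell+3}$, where $q=\lceil\max\{16\beta,\gamma\}\rceil$,

on which every learner with $\mathrm{err}(K)\le\beta\,\mathrm{OPT}(k,\gamma K)$ for all $K$ has $|L|\ge k\ell/4$.

For $k\le\sqrt n$, part (a) forces $\alpha=\Omega(\log n/\log(2\beta))$, however large $\gamma$ is. Thus the trade-off between labels and mistakes in Theorem 2 is optimal up to constants. Part (b) shows that constant factors are unattainable even on very simple unweighted graphs.

The factor $g$ has a computational origin, since it enters only through FIND. On graphs of bounded treewidth, dynamic programming implements FIND exactly, and Theorems 1 and 2 hold with $g=1$.

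For general graphs we use the *Small Set Expansion Hypothesis* (SSEH) of Raghavendra and Steurer (2010). It states that for every $\eta>0$ there is a $\delta>0$ for which the following two cases are NP-hard to distinguish. The input is a $D$-regular graph with $N$ nodes, and $m=\delta N$.

- **Yes:** some set of $m$ nodes has cut at most $\eta Dm$.
- **No:** every set of $m$ nodes has cut at least $(1-\eta)Dm$.

**Theorem 4.** Assume SSEH and $\mathrm{NP}\ne\mathrm{RP}$. For any constants $\alpha,\beta,\gamma\ge1$, no polynomial-time algorithm maps every $(\mathcal G,k,K)$ to the training set of a learner that is $(\alpha,\beta,\gamma)$-competitive at $(k,K)$.

### 4.3 Proof of Theorems 1 and 2

**Known cutsize.** Run SELECT$(2K,s)$ for $s=1,\dots,n+1$, and keep the output for the smallest $s$ that gives $|L|\le k$. Such an $s$ exists, because $s=n+1$ gives $d=0$ and $L=\emptyset$.

Put $u:=\Upsilon^*(k,268gK)$. By Corollary 1, the chosen $s$ is at most $33u+1$. Lemma 1 then yields
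$$\mathrm{err}(K)\le\Upsilon(L,2K)\le33u\le66\,\mathrm{OPT}(k,268gK).$$
This proves Theorem 1.

**Unknown cutsize.** Let $W_{\min}$ be the smallest edge weight and $W_{\rm tot}$ the total edge weight. Put $K_0:=W_{\min}/(135g)$. Consider the grid $K_0,2K_0,4K_0,\dots$, ending at its first value that is at least $W_{\rm tot}$. Its length is polynomial in the input size.

For each $s\in\{1,q,q^2,\dots\}$ with $s\le n$, find the largest grid value $K_s$ for which SELECT$(K_s,s)$ returns at most $k$ nodes. Skip $s$ if there is none. Let $L$ be the union of these outputs, so that $|L|\le k(1+\log_qn)$.

Fix $K\ge0$, and let $K'$ be the smallest grid value that is at least $\min\{2K,W_{\rm tot}\}$. Then $\Upsilon(L,2K)\le\Upsilon(L,K')$. Moreover, either $K'\le4K$, or $K'=K_0$ and every cut of weight at most $134gK'$ has weight zero. In both cases,
$$\Upsilon^*(k,134gK')\le u:=\Upsilon^*(k,536gK).$$

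Let $s$ be the smallest of $1,q,q^2,\dots$ that exceeds $33u$. Then $s-1\le33qu$, also when $u=0$.

If $s>n$, then $\Upsilon(L,K')<s$ trivially. Otherwise Corollary 1 shows that $K_s$ exists and $K_s\ge K'$, so again $\Upsilon(L,K')<s$. Hence $\mathrm{err}(K)\le33qu$, and Lemma 1 completes the proof of Theorem 2. ∎

It remains to prove the supporting lemmas.

*Proof of Lemma 2.* The pieces are disjoint, so the demand on a piece never changes once it is set. Let $X$ be a subset of a piece $P$. Comparing $P$ with $P\setminus X$ in step 2 gives $\Gamma(P)-\Gamma(P\setminus X)\le d(X)$. Equivalently,
$$W(X,\overline P)\le W(X,P\setminus X)+d(X).\tag{3}$$

Consider any moment of Phase I, with pieces $P_1,P_2,\dots$ whose union is $U$. For an arbitrary set $S$, put $X_j:=S\cap P_j$.

The edge sets between $X_j$ and $P_j\setminus X_j$ are disjoint for different $j$, and all of them are cut by $S$. They are also disjoint from the edges between $S\setminus U$ and $\overline S$. Therefore (3) gives
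$$\Gamma(S\setminus U)\le W(S\setminus U,\overline S)+\sum_jW(X_j,\overline{P_j})\le\Gamma(S)+d(S)\tag{4}$$
and
$$\sum_j\Gamma(X_j)\le\sum_j\big(2W(X_j,P_j\setminus X_j)+d(X_j)\big)\le2\Gamma(S)+d(S).\tag{5}$$

*Pieces are non-empty.* Suppose that FIND returns $S$. The value $\tau$ never increases during Phase I, so every node of $U$ has demand at least $\tau$. Thus $\tau|S\cap U|\le d(S)\le10\kappa$. Since $\tau|S|\ge22\kappa$, we get $\tau|S\setminus U|\ge12\kappa$.

On the other hand, (2) and (4) give $\Gamma(S\setminus U)\le11\kappa$. The minimum in step 2 is therefore negative, and $P\ne\emptyset$. So there are at most $n$ pieces. Since $|P|\le t<2\sigma$ and $\sigma\ge s$, every piece $P$ and every node $i$ satisfy
$$d(P)<44\kappa,\qquad d_i\le22\kappa/s.\tag{6}$$

*Property (a).* The loop for $t=|S|$ ends with a failure of FIND. Since $\Gamma(S)\le K$, we must have $d(S)>10\kappa$ at that moment. Demands never decrease afterwards.

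*Property (b).* We have $\sum_jd(X_j)=d(S)>2\kappa/3$. Since $\Gamma(S)<d(S)$, inequality (5) gives $\sum_j\Gamma(X_j)\le3\sum_jd(X_j)$.

Sort the non-empty sets $X_j$ by non-decreasing ratio $\Gamma(X_j)/d(X_j)$. The last inequality then holds for every prefix as well. Let $S'$ be the union of the shortest prefix whose demand is at least $2\kappa/3$. By (1) and (6),
$$\Gamma(S')\le3d(S')\le3\Big(\frac{2\kappa}3+44\kappa\Big)=134\kappa,\qquad |S'|\ge\frac{2\kappa/3}{22\kappa/s}=\frac s{33}.$$
∎

*Proof of Lemma 3.* If a set $R$ is $(\lambda,\Delta)$-absorbing with $\lambda\ge1$, then every $S\subseteq\mathcal V$ satisfies
$$d(S)\le\lambda\Gamma(S)+\lambda\,c(S\cap R)+\Delta.\tag{7}$$
To see this, let $T_i$ attain the minimum that defines $c_i$. Apply Definition 2 to $S\setminus\bigcup_{i\in S\cap R}T_i$, which avoids $R$, and use (1).

The set $L_0$ is $(5,0)$-absorbing throughout step 4. From now on, $L_0$ denotes its final value. If $S$ avoids $L$, then $S\cap L_0\subseteq Y$, and (7) gives $d(S)\le5\Gamma(S)+5\kappa$. This is the first claim.

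For the second claim, let $L^*$ be $(1,\Delta)$-absorbing with $\Delta=2\kappa/3$. We will find a set $X\subseteq L_0$ with
$$|L_0\setminus X|\le|L^*|\qquad\text{and}\qquad c(X)\le\kappa.\tag{8}$$
This suffices. The first $|X|$ nodes in the order of step 5 then have total $c$-value at most $\kappa$. Hence $|Y|\ge|X|$ and $|L|\le|L^*|$.

*Witnesses.* Each $v\in L_0$ was kept because of a set $A_v$ with $d(A_v)>5\Gamma(A_v)$. This set consists of $v$ and of nodes deleted before $v$ was visited. It does contain $v$, since the current set was $(5,0)$-absorbing. Thus
$$A_v\cap L_0=\{v\},\qquad c_i\le c_v\ \text{ for all }i\in A_v.\tag{9}$$

*A matching.* Form a bipartite graph on disjoint copies of $L_0$ and $L^*$, joining $v\in L_0$ to $o\in L^*$ if $o\in A_v$. Take a maximum matching, and let $X$ be the set of unmatched nodes of $L_0$. The first part of (8) holds.

Let $J\supseteq X$ be the set of nodes of $L_0$ that are reachable from $X$ by alternating paths. Put $Q:=\bigcup_{v\in J}A_v$.

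Every $o\in L^*\cap Q$ is a neighbour of $J$, and so is itself reachable. It is entered from a node of $J$ by a non-matching edge. Since the matching is maximum, $o$ is also matched to a node of $J\setminus X$. Therefore $o$ lies in $A_v$ for at least two nodes $v\in J$. Comparing each such $o$ with its partner by (9), we obtain
$$c(L^*\cap Q)\le c(J)-c(X).\tag{10}$$

Let $\nu_i$ be the number of nodes $v\in J$ with $i\in A_v$. Define
$$Z_t:=\{i:\nu_i\ge t\},\qquad B_v:=A_v\setminus Z_2,\qquad B:=\bigcup_{v\in J}B_v.$$
The sets $B_v$, $v\in J$, together with $Z_2$ partition $Q$. By (9), we have $v\in B_v$, and $Z_2$ avoids $L_0$. By the previous paragraph, $B$ avoids $L^*$.

*An upper bound.* Since $v\in B_v$, we have $c(J)\le d(B)+\sum_{v\in J}\Gamma(B_v)$. Apply (7) with $R=L^*$ and $S=Q$, insert (10), and subtract $d(B)$. This gives
$$d(Z_2)\le\Gamma(Q)+\sum_{v\in J}\Gamma(B_v)+\Delta-c(X).$$
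Also $d(B)\le\Gamma(B)+\Delta$, because $B$ avoids $L^*$. Hence
$$d(B)+2d(Z_2)\le F_1+3\Delta-2c(X),\qquad F_1:=\Gamma(B)+2\Gamma(Q)+2\sum_{v\in J}\Gamma(B_v).\tag{11}$$

*A lower bound.* For $t\ge3$, the set $Z_t$ avoids $L_0$, so $d(Z_t)\le5\Gamma(Z_t)$. Counting each node $\min\{\nu_i,2\}$ times gives
$$d(B)+2d(Z_2)=\sum_{v\in J}d(A_v)-\sum_{t\ge3}d(Z_t)\ge5F_2,\tag{12}$$
where $F_2:=\sum_{v\in J}\Gamma(A_v)-\sum_{t\ge3}\Gamma(Z_t)$.

*Comparison.* Consider an edge $\{i,j\}$ with $\nu_i\le\nu_j$. It is cut by at least $\nu_j-\nu_i$ of the sets $A_v$. Its coefficient in $F_2$ is therefore at least $\min\{\nu_j,2\}-\min\{\nu_i,2\}$. The cases are as follows.

| Edge type | Coefficient in $F_1$ | Coefficient in $F_2$ |
|---|---|---|
| $\nu_i=0,\ \nu_j=1$ | 5 | 1 |
| $\nu_i=0,\ \nu_j\ge2$ | 2 | 2 |
| $\nu_i=\nu_j=1$, in different sets $B_v$ | 4 | 2 |
| $\nu_i=1,\ \nu_j\ge2$ | 3 | at least 1 |
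| any other edge | 0 | at least 0 |

Thus $F_1\le5F_2$. Now (11) and (12) give $2c(X)\le3\Delta=2\kappa$, which proves (8). ∎

**Lemma 4.** Every call to FIND in Algorithm 1 can be carried out in polynomial time.

*Proof.* At the time of a call, the numbers $a_i:=d_i/\tau$ are integers in $\{0,\dots,n\}$. Give node $i$ the mass $p_i:=1+(n+1)a_i$, and put $\Pi:=p(\mathcal V)\le3n^3$.

For each integer $A\in\{0,\dots,a(\mathcal V)\}$ with $\tau A\le10\kappa$, put $r:=t+(n+1)A\le\Pi$. A set $S$ has $p(S)=r$ exactly when $|S|=t$ and $a(S)=A$.

Add two isolated nodes with masses $3\Pi-r$ and $2\Pi+r$. The total mass is now $6\Pi$. A cut into two halves of equal mass must separate the two new nodes. Such cuts therefore correspond to the sets $S\subseteq\mathcal V$ with $p(S)=r$.

To each node of mass $p$, attach $p-1$ leaves by edges heavier than $gW_{\rm tot}$. The resulting graph has $6\Pi\le18n^3$ nodes.

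If some $S$ has $p(S)=r$ and $\Gamma(S)\le K$, then a $g$-approximate minimum bisection of this graph cuts no heavy edge. It therefore yields a set satisfying (2). FIND tries every $A$, returns any set obtained in this way that satisfies (2), and otherwise fails. ∎

### 4.4 Proof of Theorem 3

Put $h:=k-1$. Both graphs consist of a root and $\ell$ levels. Level $i$ contains $h$ disjoint stars with $n_i$ nodes each. Each of these stars is joined to the root with total weight $w_i$.

Put $K_j:=hw_j$. Let $L_j$ consist of the root and the centres of the stars of level $j$, so that $|L_j|=k$. We will choose the parameters so that
$$\Upsilon(L_j,2\gamma K_j)\le\frac{hn_j}{4\beta}\qquad\text{for }j=1,\dots,\ell.\tag{13}$$

This implies the theorem. By Lemma 1 and (13), the learner has $\mathrm{err}(K_j)\le hn_j/4$. Suppose that $L$ has fewer than $h/2$ nodes in level $j$. The unlabelled stars of that level then form a set with more than $hn_j/2$ nodes and cut at most $K_j$. Lemma 1 gives $\mathrm{err}(K_j)>hn_j/4$, a contradiction. Summing over the levels yields $|L|\ge h\ell/2\ge k\ell/4$.

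**(a)** Put $n_i:=q^i$ and $w_i:=(3\gamma k)^i$. Join each centre of level $i$ to the root by one edge of weight $w_i$. Give all star edges the weight $(3\gamma k)^{\ell+1}$. This tree has at most $1+2hq^\ell\le kq^{\ell+1}$ nodes.

A set with cut at most $2\gamma K_j<(3\gamma k)^{j+1}$ cuts no star edge and no root edge of a level above $j$. If it avoids $L_j$, it therefore lies in the levels below $j$. Its size is then at most $2hn_j/q$, which gives (13).

**(b)** Put $n_i:=q^{2\ell+2+i}$ and $w_i:=q^{3i}<n_i$. In each star of level $i$, join $w_i$ of the leaves to the root. All edges have weight one. Removing the root leaves a forest, so the treewidth is two. There are at most $1+2hq^{3\ell+2}\le kq^{3\ell+3}$ nodes.

Let $S$ avoid $L_j$ and satisfy $\Gamma(S)\le2\gamma K_j$. Consider a star of level $i\ge j$.

- If its centre is not in $S$, each of its nodes in $S$ contributes one cut edge.
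- If its centre is in $S$, then $i>j$, and each of the $w_i$ edge-disjoint paths from the centre to the root is cut. In this case $n_i/w_i\le q^{2\ell-2j}$.

So in the levels $i\ge j$, the set $S$ has at most $q^{2\ell-2j}$ nodes per cut edge. Adding the lower levels gives
$$|S|\le\frac{2hn_j}q+2\gamma hq^{3j}q^{2\ell-2j}=hn_j\Big(\frac2q+\frac{2\gamma}{q^2}\Big)\le\frac{4hn_j}q.$$
This gives (13). ∎

### 4.5 Proof of Theorem 4

Suppose that such an algorithm exists. We may take $\alpha,\beta,\gamma$ to be integers. Put
$$\theta:=\frac1{50\beta\gamma},\qquad\Lambda:=6\gamma+1,\qquad\eta:=\frac\theta{8\alpha\Lambda^2}.$$
Let $\delta$ be given by SSEH for this $\eta$, and put $M:=\lceil4\alpha/(\theta\delta)\rceil$.

We scale the weights of every SSEH instance so that $D=1$. We assume $m\ge2$, since instances with $m=1$ can be decided directly.

**Structure of a No instance.** In a No instance $H$, let $I(S):=|S|-\Gamma_H(S)$. This is twice the weight of the edges inside $S$. Every set of $m$ nodes has $I\le\eta m$, and so does every smaller set.

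If $m\le|S|\le\Lambda m$, a uniformly random $m$-subset of $S$ retains each edge inside $S$ with probability at least $1/(2\Lambda^2)$. Hence $I(S)\le2\Lambda^2\eta m$ whenever $|S|\le\Lambda m$.

Let $E_H$ be a largest set with $|E_H|\le\Lambda m$ and $I(E_H)\ge|E_H|/2$. It may be empty. The bound just proved gives
$$|E_H|\le4\Lambda^2\eta m=\theta m/(2\alpha)\le m.$$
If $S$ avoids $E_H$, then $I(S\cup E_H)\ge I(S)+I(E_H)$. The maximality of $E_H$ therefore implies
$$\Gamma_H(S)\ge|S|/2\quad\text{whenever }S\cap E_H=\emptyset\text{ and }|S|\le6\gamma m.\tag{14}$$

**Eliminating one instance.** Suppose that we are given $M$ instances with the same number $N$ of nodes. At most one is a Yes instance, and all others are No instances. We show how to name a No instance in polynomial time.

Let $\mathcal G$ be their disjoint union, together with a root that is joined to every other node by an edge of weight $\theta$. Run the algorithm with
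$$K:=3\theta m,\qquad k:=\lfloor\theta mM/\alpha\rfloor.$$
Its output $L$ has at most $\theta mM$ nodes. We name an instance that contains at most $\theta m$ of them. It remains to show that a Yes instance, if there is one, contains more.

Let $L^*$ consist of the root, all nodes of the Yes instance, and the sets $E_H$ of all No instances. Its size is at most $2N+\theta mM/(2\alpha)\le\theta mM/\alpha$, so $|L^*|\le k$.

Let $S$ avoid $L^*$ and have cut at most $2\gamma K=6\gamma\theta m$ in $\mathcal G$. The edges to the root force $|S|\le6\gamma m$. Applying (14) within each No instance then gives $|S|\le12\gamma\theta m$. By Lemma 1 and competitiveness,
$$\Upsilon(L,K)\le2\beta\,\mathrm{OPT}(k,\gamma K)\le24\beta\gamma\theta m<m/2.\tag{15}$$

Let $S_0$ be a set of $m$ nodes with cut at most $\eta m$ in the Yes instance. Suppose that $L$ has at most $\theta m$ nodes in that instance. Then $S_0\setminus L$ has at least $m/2$ nodes. Its cut in $\mathcal G$ is at most $\eta m+\theta m+\theta m\le K$, where the three terms account for the cut of $S_0$, the removed nodes and the root. This contradicts (15).

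**Solving unique satisfiability.** Let $\varphi$ be a Boolean formula with at most one satisfying assignment. We fix its variables one at a time and maintain a list of distinct assignments to the variables fixed so far.

At each stage, extend every list entry in both ways, and map each restricted formula to an SSEH instance. At most one of these is a Yes instance. As long as $M$ of them have the same number of nodes, name a No instance among them and delete its entry.

The instances have polynomial size, so the list stays polynomially long. The prefix of a satisfying assignment is never deleted. Checking the final list therefore decides in polynomial time whether $\varphi$ is satisfiable.

By the theorem of Valiant and Vazirani (1986), a polynomial-time algorithm for formulas with at most one satisfying assignment implies $\mathrm{NP}=\mathrm{RP}$. ∎

## 5 CONCLUSION

On every weighted graph, labels can be selected in polynomial time so that the number of mistakes is within a constant factor of the minimax value for a logarithmically larger cutsize. Two obstacles separate general graphs from unweighted trees. Not knowing the cutsize costs a factor $\Theta(\log n)$ in labels. Efficient computation costs a super-constant factor in cutsize, assuming SSEH and $\mathrm{NP}\ne\mathrm{RP}$.

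We have not determined the exact order of the second factor. Any better approximation for minimum bisection would improve it directly. Our benchmark, like that of Cesa-Bianchi et al. (2010), lets the labelling depend on the training set. Random training sets that are hidden from the adversary define a different minimax problem, which we leave open.
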